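# The Exact Order of Class-Imbalanced Margin Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mao, Mohri and Zhong (2025) bound the misclassification error by a margin loss with one confidence margin per class. Their complexity term does not decrease with the empirical loss, and it suggests margins proportional to the cube roots of the class sizes. We prove a sharper bound for the same loss, in terms of a *class-sensitive profile* computed from the sample. It covers kernel-based hypotheses, $\ell_1$-bounded hypotheses and ensembles, and it interpolates between slow and fast rates. For kernel-based hypotheses we prove a matching lower bound. This determines the worst-case generalization gap, up to universal constants, for every sample size, number of classes, class distribution and loss level, and for all normalized margins at most $1/4$. In particular, on separable data the cube-root margins can give a polynomially worse guarantee than equal margins.

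## 1. Introduction

When class frequencies differ widely, it is natural to require different margins on different classes. Choosing these margins requires knowing how generalization depends on all of them jointly. Earlier results fall into three groups.

**Class-dependent margins.** Cao et al. (2019) analyzed such margins for the balanced loss. Cortes et al. (2025) treated the zero-one loss through a class-sensitive Rademacher complexity. For kernel-based hypotheses of norm at most $\Lambda$, their margin theorem gives

$$
R(h)\le \widehat R_S^{\boldsymbol\rho}(h)+\frac{4\sqrt2\,c\,\Lambda}{m}\sqrt{\sum_{k=1}^c\frac{m_kr_k^2}{\rho_k^2}}+O\Big(\sqrt{\tfrac{\log(e/\delta)}{m}}\Big),\tag{1}
$$

where class $k$ has $m_k$ examples, feature radius $r_k$ and margin $\rho_k$. The cost-sensitive extension of Cortes et al. (2026) has the same form.

**A single margin.** For binary halfspaces with one margin $\rho$, put $d=\Lambda^2r^2/\rho^2$ and let $\ell$ be the fraction of margin violations. Improving on Grønlund et al. (2020), Larsen and Schalburg (2025a) obtained the optimal complexity term

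$$
\sqrt{\frac{\ell\,d\log(e/\ell)}{m}}+\frac{d\log(em/d)}{m}.\tag{2}
$$

They also treated voting classifiers (2025b). Alon et al. (2026) proved optimal uniform convergence at a single fat-shattering scale. These results involve one scale, and applying them class by class charges the full norm budget to each class.

**Many classes.** Vector contraction (Maurer, 2016) reduces the factor $c$ in (1) to $\sqrt c$. Covering arguments give logarithmic dependence on $c$ and, for suitable losses, optimistic rates, at the price of logarithmic factors in $m$ (Lei et al., 2019; Reeve and Kabán, 2020).

**Our contributions.** Section 3 proves a margin bound that adapts to the empirical loss and to all the class margins at once. Its leading term is the ramp loss of (1), with coefficient one. Section 4 shows that it sharpens (1), contains (2), and can be polynomially smaller than both. Section 5 proves that it is optimal for each class distribution and margin vector, and examines the cube-root rule.

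## 2. Preliminaries

**Classification.** Let $\mathcal D$ be a distribution on $\mathcal X\times[c]$ with $c\ge2$, and let $S=((x_i,y_i))_{i\le m}\sim\mathcal D^m$. A hypothesis $h\colon\mathcal X\times[c]\to\mathbb R$ predicts a label of highest score, and $R(h)$ is its error probability. Its margin is $\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y')$. For $\boldsymbol\rho\in(0,\infty)^c$, the empirical class-imbalanced margin loss is

$$
\widehat R^{\boldsymbol\rho}_S(h)=\frac1m\sum_{i=1}^m\phi\Big(\frac{\rho_h(x_i,y_i)}{\rho_{y_i}}\Big),\qquad \phi(u)=\min\{1,(1-u)_+\}.
$$

**Hypothesis sets.** For $p\in\{1,2\}$, let $\mathcal H_p=\{(x,y)\mapsto w\cdot\Phi(x,y):\|w\|_p\le\Lambda\}$. The feature map takes values in $\mathbb R^q$ for $p=1$ and in a Hilbert space for $p=2$. Binary linear classifiers correspond to $\Phi(x,y)=yx/2$ with $y=\pm1$.

**Conventions.** The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. Suprema over hypotheses are assumed measurable.

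## 3. Theoretical Analysis of Imbalanced Classification

### 3.1. Randomizable Hypothesis Sets

We measure complexity by the information needed to sample an unbiased estimate of a hypothesis. Such randomizations are standard in margin theory (Schapire et al., 1998; Langford and Shawe-Taylor, 2002; Biggs and Guedj, 2022).

**Definition 3.1.** Let $D\ge1$ and $s\colon\mathcal X\to[0,\infty)$. A set $\mathcal H$ is *$(D,s)$-randomizable* if, for each finite $F\subseteq\mathcal X$, there are scoring functions $g_\omega$ and distributions $Q_0$ and $(Q_h)_{h\in\mathcal H}$ of $\omega$ such that

$$
\mathrm{KL}(Q_h\|Q_0)\le D,\qquad \mathbb E_{\omega\sim Q_h}\,e^{t(g_\omega(x,y)-h(x,y))}\le e^{t^2s(x)^2/2}
$$

for all $h\in\mathcal H$, $x\in F$, $y\in[c]$ and $t\in\mathbb R$.

**Lemma 3.2.** *The following sets are randomizable.*

1. *$\mathcal H_2$, with $D=1$ and $s(x)=\Lambda\max_y\|\Phi(x,y)\|_2$.*
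2. *Ensembles $h=\mathbb E_{g\sim Q}\,g$ with $|g(x,y)|\le s(x)$ and $\mathrm{KL}(Q\|Q_0)\le D$.*
3. *$\mathcal H_1$, with $D=\log(2q+1)$ and $s(x)=\Lambda\max_y\|\Phi(x,y)\|_\infty$.*
4. *Any set bounded by $s_0$, with $s=3s_0$ and $D=\max\{1,2\sum_{j\ge1}2^{-j}\log\mathcal N_j\}$, provided this is finite. Here $\mathcal N_j$ is the sup-norm covering number at radius $2^{-j}s_0$.*

The proof is in Appendix A. The last case includes neural networks of fixed architecture with Lipschitz activations and bounded weights and inputs.

### 3.2. Class-Sensitive Profile

**Definition 3.3.** Put $\psi(t)=\min\{1,ce^{-t}\}$ and $d(x,k)=D\max\{1,s(x)^2/\rho_k^2\}$. The *class-sensitive profile* and its empirical version are

$$
\Psi(\tau)=\mathbb E_{(x,y)\sim\mathcal D}\,\psi\Big(\frac{\tau}{d(x,y)}\Big),\qquad 
\widehat\Psi_S(\tau)=\frac1m\sum_{i=1}^m\psi\Big(\frac{\tau}{d(x_i,y_i)}\Big).
$$

For a non-increasing function $f\ge0$ on $[0,\infty)$ and $\ell\ge0$, define

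$$
\Gamma_f(\ell)=\inf_{\lambda>0}\Big\{\frac\lambda m+f(\lambda)+\frac1\lambda\int_0^\lambda\min\{\ell,f(\tau)\}\,d\tau\Big\}.
$$

Informally, $\Psi(\tau)$ is the fraction of examples whose margins remain unresolved after $\tau$ units of information about $h$ have been revealed. The quantity $\Gamma_f(\ell)$ is non-decreasing in both $f$ and $\ell$.

### 3.3. Margin-Based Guarantees

**Theorem 3.4 (Profile margin bound).** *Let $\mathcal H$ be $(D,s)$-randomizable. Fix $\boldsymbol\rho$ and $\delta\in(0,1)$, and put $\kappa=\log(e/\delta)$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and both $f\in\{\Psi,\widehat\Psi_S\}$,*

$$
R(h)\le\widehat R^{\boldsymbol\rho}_S(h)+C\left[\Gamma_f\big(\widehat R^{\boldsymbol\rho}_S(h)\big)+\sqrt{\frac{\widehat R^{\boldsymbol\rho}_S(h)\,\kappa}{m}}+\frac\kappa m\right].
$$

*For fixed $\bar\rho_1,\dots,\bar\rho_c$, the bound holds simultaneously for all $\boldsymbol\rho\in\prod_k(0,\bar\rho_k]$ if $2\sum_k\log\log_2(8\bar\rho_k/\rho_k)$ is added to $\kappa$.*

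The proof is in Appendices B and C. The main difficulty is that unequal margins involve many scales, and ordinary chaining pays the full complexity at each. We pay only for the information *shared by two batches* of draws from $Q_h$. These shared informations telescope, so a single budget covers all scales.

## 4. Explicit Guarantees

For $\mathcal H_p$, let $r_k=\max_{i:y_i=k}\max_y\|\Phi(x_i,y)\|_p$. Put $d_k=D\max\{1,\Lambda^2r_k^2/\rho_k^2\}$, with $D$ as in Lemma 3.2. Then $\widehat\Psi_S\le f$, where

$$
f(\tau)=\frac1m\sum_k m_k\min\{1,ce^{-\tau/d_k}\}.
$$

**Corollary 4.1.** *Let $\lambda_0$ be the solution of $\lambda_0=mf(\lambda_0)$. Then $\lambda_0/m\le\Gamma_f(0)\le2\lambda_0/m$, and for $\ell\in[0,1]$,*

$$
\Gamma_f(\ell)\le\frac{2\lambda_0}m+2\sqrt{\frac1m\int_0^\infty\min\{\ell,f\}}\;\le\;\frac4m\sqrt{\log(ec)\sum_km_kd_k}.\tag{3}
$$

*If $d_k\le d\le m$ for all $k$, then*

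$$
\Gamma_f(\ell)\le2\sqrt{\frac{\ell\,d\log(ec/\ell)}m}+\frac{2d\log(ecm/d)}m.\tag{4}
$$

The proof is in Appendix A.

**Comparison.** For $\rho_k\le\Lambda r_k$, even the weakest form in (3) gives (1), up to constants, with $\sqrt{\log(ec)}$ in place of $c$. Inequality (4) extends (2) to $c$ classes and to the smaller ramp loss.

The full bound can beat both specializations polynomially. Take $c=2$, $d_1=16$, $d_2=m^{1/4}$, $m_2=m^{1/2}$ and $\ell=m^{-1/4}$. Then (1) gives order $m^{-1/2}$, and (2) at the smaller margin gives $m^{-1/2}\sqrt{\log m}$. The first inequality in (3) gives $m^{-5/8}\sqrt{\log m}$.

## 5. Formal Analysis of Optimality

Fix $m\ge1$, $c\ge2$, class probabilities $(p_k)$, and positive $\Lambda$, $(r_k)$ and $(\rho_k)$. Define

$$
\mathrm{Gap}(\ell)=\sup_{\mathcal D,\Phi}\ \mathbb E_S\sup_{h\in\mathcal H_2:\ \widehat R_S^{\boldsymbol\rho}(h)\le\ell}\big(R(h)-\widehat R_S^{\boldsymbol\rho}(h)\big)_+,
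$$

with $\sup\emptyset=0$. The outer supremum ranges over all problems with class probabilities $(p_k)$ and $\max_y\|\Phi(x,y)\|_2\le r_k$ on class $k$.

**Theorem 5.1 (Exact order).** *Suppose that $d_k=\Lambda^2r_k^2/\rho_k^2\ge16$ for all $k$, and let $\Psi_0(\tau)=\sum_kp_k\min\{1,ce^{-\tau/d_k}\}$. Then, for every $\ell\in[0,1]$,*

$$
\mathrm{Gap}(\ell)\asymp\Gamma_{\Psi_0}(\ell).
$$

The proof is in Appendix D. The theorem allows arbitrarily rare classes, and it allows $c>m$.

**Separable case.** With equal radii and a fixed sum of margins, minimizing (1) gives $\rho_k\propto m_k^{1/3}$. The exact order leads to a different choice.

**Corollary 5.2.** *Let $c=2$, $r_1=r_2=r$ and $\rho_1+\rho_2=\rho\le\Lambda r/4$. Suppose that $\nu=m\rho^2/(\Lambda r)^2\ge4$.*

1. *For all class probabilities, every split of $\rho$ has $\mathrm{Gap}(0)\gtrsim(\log\nu)/\nu$, and the equal split attains this order.*
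2. *If $p_2=\nu^{-3/5}$ and $\rho_k\propto p_k^{1/3}$, then $\mathrm{Gap}(0)\gtrsim\nu^{-3/5}$.*

The proof is in Appendix D.3.

## 6. Discussion

**Scope.** Theorem 3.4 covers the linear and kernel-based families for which Cortes et al. (2025) prove explicit bounds. It does not supersede their theorem for a set of which only the Rademacher complexity is known. We prove optimality only for $\mathcal H_2$, and we have not optimized the constants.

**Specific algorithms.** The lower bounds concern guarantees that hold for all hypotheses of small margin loss. A particular algorithm may do better, as the hard-margin SVM does (Hanneke and Kontorovich, 2026). Corollary 5.2 therefore does not conflict with the experiments of Cortes et al. (2025).

## 7. Conclusion

The class-sensitive profile determines the worst-case gap between the zero-one error and the class-imbalanced margin loss of kernel-based hypotheses. At zero empirical loss, each class contributes a term that decays exponentially in its squared margin, which changes the best allocation of margins.

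## Appendix A. Randomization and Profiles: Proofs

### A.1. Proof of Lemma 3.2

For item 1, project $w$ onto the span of the finitely many features involved. On that space take $Q_h=N(w,\Lambda^2I)$, $Q_0=N(0,\Lambda^2I)$ and $g_\omega=\omega\cdot\Phi$. The divergence is at most $1/2$.

Item 2 is Hoeffding's lemma. Item 3 follows from item 2, since $w$ is a mixture of the $2q+1$ vectors $0,\pm\Lambda e_j$, on which we take $Q_0$ uniform.

For item 4, let $h_0=0$ and let $h_j$ approximate $h$ in the $j$th cover. Under $Q_h$, draw $j\ge1$ with probability $2^{-j}$, and set $\omega=(j,h_j,h_{j-1})$ and $g_\omega=2^j(h_j-h_{j-1})$. This function has mean $h$ and is bounded by $3s_0$. Under $Q_0$, draw $j$ in the same way and the pair uniformly. The divergence is at most $2\sum_j2^{-j}\log\mathcal N_j$. ∎

### A.2. Proof of Corollary 4.1

For every $\lambda$, either $\lambda\ge\lambda_0$ or $f(\lambda)\ge\lambda_0/m$. Thus $\Gamma_f(0)\ge\lambda_0/m$.

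Choosing $\lambda=\lambda_0+(m\int_0^\infty\min\{\ell,f\})^{1/2}$ gives the first inequality in (3), and hence the upper bound on $\Gamma_f(0)$. The second follows from

$$
\frac{\lambda_0^2}m=\lambda_0f(\lambda_0)\le\int_0^\infty f=\frac{\log(ec)}m\sum_km_kd_k.
$$

For (4), use $\int_0^\infty\min\{\ell,ce^{-\tau/d}\}\,d\tau=\ell d\log(ec/\ell)$. Also, at $\lambda=d\log(ecm/d)$ we have $mf(\lambda)\le d/e\le\lambda$, so $\lambda_0\le\lambda$. ∎

### A.3. Properties of the Profile

**Lemma A.1.**

*(a) Let $a\ge1$ and $\eta\ge0$. If $\tilde f(\tau)\le af(\tau/a)+\eta$ for all $\tau$, and $\tilde\ell\le a\ell+\eta$, then $\Gamma_{\tilde f}(\tilde\ell)\le a\Gamma_f(\ell)+2\eta$. The first condition holds in particular if $\tilde f\le af+\eta$.*

*(b) If $f(\tau)\ge e^{-\tau}$ for all $\tau$, as is true of every profile, then $\Gamma_f(0)\gtrsim1/m$. Moreover, for $\ell\in[1/m,1]$ and $\sigma=\log(e/\ell)$, we have $\Gamma_f(\ell)\gtrsim\sqrt{\ell\sigma/m}+\sigma/m$.*

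*Proof.* For (a), evaluate the expression defining $\Gamma_{\tilde f}$ at $a\lambda$.

The first claim of (b) holds because either $\lambda\ge1$ or $f(\lambda)\ge1/e$. For the second, note that $f\ge\sqrt{\ell/e}\ge\ell/2$ on $[0,\sigma/2]$. If $\lambda\ge\sigma/2$, the expression is at least

$$
\frac\lambda m+\frac{\ell\sigma}{4\lambda}\ge\max\Big\{\frac\sigma{2m},\sqrt{\frac{\ell\sigma}m}\Big\}.
$$

Otherwise it is at least $\sqrt{\ell/e}$, while $\sqrt{\ell\sigma/m}+\sigma/m\le2\ell\sigma\lesssim\sqrt\ell$. ∎

**Lemma A.2.** *Let $\kappa=\log(e/\delta)$. With probability at least $1-\delta$, both $\widehat\Psi_S\le4\Psi+32\kappa/m$ and $\Psi\le4\widehat\Psi_S+32\kappa/m$ hold on $[0,\infty)$.*

*Proof.* The function $\Psi$ decreases continuously from $1$ to $0$. Put $a_j=2^{j+4}\kappa/m$ for $j\ge0$. Whenever $a_j\le1$, choose $\tau_j$ with $\Psi(\tau_j)=a_j$. By Chernoff's bounds, $\widehat\Psi_S(\tau_j)\in[a_j/2,2a_j]$ for all these $j$, except with probability at most $\sum_j2e^{-2^{j+1}\kappa}\le\delta$. Assume this event and fix $\tau$.

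For the least $j$ with $a_j>\Psi(\tau)$, we have $\widehat\Psi_S(\tau)\le2a_j$, by monotonicity if $a_j\le1$ and trivially otherwise. Since $a_j\le\max\{a_0,2\Psi(\tau)\}$, the first inequality follows.

The second is trivial if $\Psi(\tau)\le a_0$. Otherwise choose $j$ with $a_j<\Psi(\tau)\le2a_j$. Then $\widehat\Psi_S(\tau)\ge a_j/2\ge\Psi(\tau)/4$. ∎

## Appendix B. The Bound on a Double Sample

Fix $n=2m$ labeled points $(x_i,y_i)$ and a randomization on their inputs. Put

$$
W(\tau)=\sum_{i=1}^n\psi\big(\tau/d(x_i,y_i)\big).
$$

Let $\xi$ be a random element of $\Sigma=\{(\epsilon,-\epsilon):\epsilon\in\{\pm1\}^m\}$, whose law has KL divergence at most $\kappa$ from the uniform law. Indices with $\xi_i=-1$ are *training* indices, and the others are *ghost* indices. We write $\sum_{\rm tr}$ and $\sum_{\rm gh}$ for sums over them. Let $h\in\mathcal H$ be any function of $\xi$, and put $u_i=\rho_h(x_i,y_i)/\rho_{y_i}$.

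**Proposition B.1.** *If $\mathbb E\sum_{\rm tr}\phi(u_i)\le L$, then for every $\lambda>0$,*

$$
\mathbb E\Big[\sum_{\rm gh}1_{u_i\le0}-\sum_{\rm tr}\phi(u_i)\Big]\lesssim B:=\lambda+W(\lambda)+\frac1\lambda\int_0^\lambda\min\{L,W\}+\sqrt{L\kappa}+\kappa.
$$

### B.1. Information Inequalities

The first lemma is a form of the usual information bound on selection bias (Russo and Zou, 2016; Steinke and Zakynthinou, 2020). Norms without a subscript are Euclidean.

**Lemma B.2.** *For every bounded random vector $v\in\mathbb R^n$,*

$$
|\mathbb E\langle\xi,v\rangle|\le2\sqrt{\mathbb E\|v\|^2\,\big(I(\xi;v)+\kappa\big)}.
$$

*Proof.* For uniform $\xi$ and fixed $v$, we have $\mathbb Ee^{t\langle\xi,v\rangle}\le e^{t^2\|v\|^2}$. Apply the Donsker–Varadhan inequality against the product of the uniform law and the law of $v$. It gives $t\,\mathbb E\langle\xi,v\rangle-t^2\mathbb E\|v\|^2\le I(\xi;v)+\kappa$. Optimize over $t\in\mathbb R$. ∎

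Given $\xi$, draw $\omega_1,\omega_2,\dots$ independently from $Q_h$. Write $Y_N=(\omega_1,\dots,\omega_N)$ and $Y'_N=(\omega_{N+1},\dots,\omega_{2N})$. Then

$$
I_N:=I(\xi;Y_N)\le\mathbb E\,\mathrm{KL}(Q_h^N\|Q_0^N)\le ND.
$$

Let $u_i^{(N)}$ be the normalized margins of $N^{-1}\sum_{j\le N}g_{\omega_j}$. If $|u_i^{(N)}-u_i|>\theta$, then one of the $c$ scores at $x_i$ deviates from its mean by more than $\theta\rho_{y_i}/2$. The sub-Gaussian tail bound therefore gives

$$
\mathbb E\,\#\{i:|u_i^{(N)}-u_i|>\theta\}\le2W(ND\theta^2/8).\tag{5}
$$

Call $N$ *dyadic* if $N\in\{1,2,4,\dots\}$.

**Lemma B.3 (Shared budget).** *The numbers $\Xi_N=D+I(Y_N;Y_N')$ satisfy $\sum_{N\text{ dyadic}}\Xi_N/N\le4D$.*

*Proof.* Conditional independence given $\xi$ and the chain rule yield

$$
I_N=I(\xi,Y_N;Y'_N)=I(Y_N;Y'_N)+I(\xi;Y'_N\mid Y_N)=I(Y_N;Y_N')+I_{2N}-I_N.
$$

Thus $I(Y_N;Y'_N)/N=2\big(I_N/N-I_{2N}/(2N)\big)$. These terms sum to at most $2I_1\le2D$. The terms $D/N$ sum to $2D$. ∎

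Call a finitely valued random vector $X\in[0,1]^n$ *admissible* if, given $\xi$, it is independent of $(\omega_j)$. Put $V_X(N)=\mathbb E\|X-\mathbb E[X\mid Y_N]\|^2$. This is the least mean squared error of any estimator of $X$ from $Y_N$.

We use the I-MMSE identity of Guo et al. (2005). For an independent standard Gaussian vector $G$,

$$
I(X;\sqrt\gamma X+G)=\tfrac12\int_0^\gamma\mathrm{mmse}(t)\,dt,
$$

where $\mathrm{mmse}(t)=\mathbb E\|X-\mathbb E[X\mid\sqrt tX+G]\|^2$ is non-increasing in $t$.

**Lemma B.4 (Compression).** *Let $X$ be admissible, and let $V>0$ satisfy $V\ge V_X(N)$. Put $\gamma=\Xi_N/V$ and $Z=\sqrt\gamma X+G$, with $G$ independent of everything else. Then*

$$
I(X;Z)\le2\Xi_N,\qquad\mathbb E\|X-\mathbb E[X\mid Z]\|^2\le4V.
$$

*Proof.* Write $Y=Y_N$ and $Y'=Y_N'$. Comparing the law of $Z$ given $(X,Y)$ with $N(\sqrt\gamma\,\mathbb E[X\mid Y],I)$ gives $I(X;Z\mid Y)\le\gamma V/2$. The same holds for $Y'$, since $(X,Y')$ has the law of $(X,Y)$.

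Given $X$, the vector $Z$ is independent of $(Y,Y')$. Hence

$$
\begin{aligned}
I(X;Z)&=I(Y;Z)+I(X;Z\mid Y)\\
&\le I(Y;Y')+I(Y;Z\mid Y')+I(X;Z\mid Y)\\
&\le I(Y;Y')+I(X;Z\mid Y')+I(X;Z\mid Y)\le2\Xi_N.
\end{aligned}
$$

The I-MMSE identity now gives $\mathrm{mmse}(\gamma)\le2I(X;Z)/\gamma\le4V$. ∎

### B.2. Chaining

Chaining with mutual information appears in Asadi et al. (2018), and with noisy approximations in Zhou et al. (2022). Combining it with a telescoping budget is similar in spirit to the interpolation method of van Handel (2018).

**Lemma B.5.** *Let $N_*$ be dyadic, and let $X$ be admissible with $I(\xi;X)\le N_*D$ and $\mathbb E\|X\|^2\le K$. Let $f>0$ be non-increasing on $[0,N_*]$ and equal to $K$ on $[0,1]$. If $V_X(N)\le f(N)$ for all dyadic $N\le N_*$, then*

$$
\mathbb E\langle\xi,X\rangle\lesssim\Big(D\int_0^{N_*}f\Big)^{1/2}+\sqrt{K\kappa}.
$$

*Proof.* Put $v_j=4^{-j}K$, and let $J\ge0$ be the largest index with $v_J\ge f(N_*)$. For $1\le j\le J$, let $N_j$ be the least dyadic number with $f(N_j)\le v_j$. Then $2\le N_j\le N_*$ and $v_j<f(N_j/2)$.

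Apply Lemma B.4 with $(N,V)=(N_j,v_j)$ and independent noises to obtain $Z_j$. Put $X_j=\mathbb E[X\mid Z_j]$ and $X_0=0$. Then $\mathbb E\|X-X_j\|^2\le4v_j$ for $0\le j\le J$, so $\mathbb E\|X_j-X_{j-1}\|^2\le36v_j$.

Given $X$, the $Z_j$ are independent of each other and of $\xi$. Therefore

$$
I(\xi;X_j-X_{j-1})\le2\Xi_{N_j}+2\Xi_{N_{j-1}},\qquad I(\xi;X-X_J)\le I(\xi;X)\le N_*D,
$$

where the term $\Xi_{N_0}$ is omitted. Applying Lemma B.2 to each increment and to $X-X_J$ gives

$$
\mathbb E\langle\xi,X\rangle\lesssim\sum_{j=1}^J\sqrt{v_j\Xi_{N_j}}+\sqrt{v_JN_*D}+\sqrt{K\kappa}.
$$

For the middle term, $v_JN_*<4N_*f(N_*)\le4\int_0^{N_*}f$. For the first, the geometric decay of $v_j$ gives $\sum_{j:N_j=N}\sqrt{v_j}\le2\sqrt{f(N/2)}$. By Cauchy–Schwarz over dyadic $N\in[2,N_*]$, the first term is at most

$$
2\Big(\sum_NNf(N/2)\Big)^{1/2}\Big(\sum_N\Xi_N/N\Big)^{1/2}\le8\Big(D\int_0^{N_*}f\Big)^{1/2}.
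$$

The last step uses $Nf(N/2)\le4\int_{N/4}^{N/2}f$ and Lemma B.3. ∎

### B.3. Proof of Proposition B.1

Since $d(x,y)\ge D$, we have $W\ge n/e$ on $[0,D]$. The claim is therefore trivial if $\lambda<D$, and we assume $\lambda\ge D$.

Put $A=2^{15}$, and choose a dyadic $N_*$ with $A\lambda\le N_*D<2A\lambda$. Compute estimates $\hat u_i$ in the same way as $u_i^{(N_*)}$, but from a separate batch of $N_*$ draws. Finitely valued functions of $\hat u$ with values in $[0,1]^n$ are then admissible, and $I(\xi;\hat u)\le N_*D$.

Call $i$ *accurate* if $|\hat u_i-u_i|\le1/64$. By (5), the expected number of inaccurate indices is at most $2W(N_*D/A)\le2W(\lambda)$.

**Step 1: few points have small margin.** Let $v_i=1_{\hat u_i\le5/8}$. An accurate index with $v_i=1$ has $\phi(u_i)\ge1/4$, so $\mathbb E\sum_{\rm tr}v_i\le4L+2W(\lambda)$. By Lemma B.2,

$$
\mathbb E\|v\|^2=2\,\mathbb E\sum_{\rm tr}v_i+\mathbb E\langle\xi,v\rangle\le8L+4W(\lambda)+\tfrac12\mathbb E\|v\|^2+2(N_*D+\kappa).
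$$

Every accurate index with $u_i\le1/2$ has $v_i=1$. Hence there is $K\in(0,n]$ with

$$
K\lesssim L+B,\qquad\mathbb E\|v\|^2\le K,\qquad\mathbb E\,\#\{i:u_i\le1/2\}\le K.
$$

Since $W$ is non-increasing and $\min\{K,16W\}\lesssim\min\{L,W\}+B$, we obtain

$$
\int_0^{2\lambda}\min\{K,16W\}\lesssim\lambda B,\qquad\sqrt{K\kappa}\lesssim B.\tag{6}
$$

**Step 2: two separated thresholds.** Let $0\le a<b\le1/2$ with $b-a\ge1/8$. We claim that

$$
\Delta(a,b):=\mathbb E\Big[\sum_{\rm gh}1_{u_i\le a}-\sum_{\rm tr}1_{u_i<b}\Big]\lesssim B.\tag{7}
$$

Define

$$
X_i=\tfrac12\big(1_{\hat u_i\le a+1/64}+1_{\hat u_i<b-1/64}\big),\qquad M=\mathbb E\,\#\{i:X_i=\tfrac12\}.
$$

For accurate $i$, we have $1_{u_i\le a}\le X_i-\frac121_{X_i=1/2}$ and $1_{u_i<b}\ge X_i+\frac121_{X_i=1/2}$. For inaccurate $i$, these inequalities fail by at most one. Thus

$$
\Delta(a,b)\le\mathbb E\langle\xi,X\rangle-M/2+2W(\lambda).\tag{8}
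$$

Since $X_i\le v_i$, we have $V_X(N)\le\mathbb E\|X\|^2\le K$. Now estimate $X_i$ from $Y_N$ by the indicator of $u_i^{(N)}\le(a+b)/2$. This estimate is exact if $X_i\ne1/2$, $i$ is accurate and $|u_i^{(N)}-u_i|\le1/64$, because $3/64<(b-a)/2$. By (5), for $N\le N_*$,

$$
V_X(N)\le f(N),\qquad\text{where } f(t)=\min\{K,\ M+4W(tD/A)\}.
$$

We have $f=K$ on $[0,1]$, since $4n/e\ge K$. Also, by (6),

$$
D\int_0^{N_*}f\le N_*DM+A\int_0^{2\lambda}\min\{K,4W\}\lesssim\lambda M+\lambda B.
$$

Lemma B.5 and $\lambda\le B$ give $\mathbb E\langle\xi,X\rangle\le C\sqrt{\lambda M}+CB\le M/2+C'B$. Substituting in (8) proves (7).

**Step 3: the slope of the ramp.** Let $\beta(u)=(\min\{u,1/4-u\})_+$. This function is $1$-Lipschitz, is at most $1/8$, and vanishes outside $(0,1/4)$. Put $T_{\rm tr}=\mathbb E\sum_{\rm tr}\beta(u_i)$, define $T_{\rm gh}$ likewise, and let $T=T_{\rm tr}+T_{\rm gh}$. We claim that

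$$
T_{\rm tr}\le3T_{\rm gh}+CB.\tag{9}
$$

Set $\zeta=1/96$. For $\theta\in(0,1/8)$, define

$$
X_i^\theta=1_{\beta(u_i)>\theta},\qquad k_\theta=\mathbb E\|X^\theta\|^2\le K,\qquad e_\theta=\mathbb E\,\#\{i:|\beta(u_i)-\theta|\le\zeta\theta\}.
$$

Then $\int k_\theta\,d\theta=T$. For $z\ge0$, the set $\{\theta:|z-\theta|\le\zeta\theta\}$ has length $2\zeta z/(1-\zeta^2)$. Hence $\int e_\theta\,d\theta\le3\zeta T$.

Let $N=N(\theta)$ be the dyadic number with $\lambda/\theta\le ND<2\lambda/\theta$. Estimating $X_i^\theta$ by the indicator of $\beta(u_i^{(N)})>\theta$, and using (5) with tolerance $\zeta\theta$, gives

$$
V_{X^\theta}(N)\le V_\theta:=e_\theta+2W(\zeta^2\theta\lambda/8).
$$

Apply Lemma B.4 and put $\widehat X=\mathbb E[X^\theta\mid Z]$. By Jensen's inequality, $\mathbb E\|\widehat X\|^2\le k_\theta$. Because $X^\theta$ is binary,

$$
\mathbb E\|X^\theta-\widehat X\|_1=2\,\mathbb E\|X^\theta-\widehat X\|^2\le8V_\theta.
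$$

Lemma B.2 then gives $|\mathbb E\langle\xi,X^\theta\rangle|\le2\sqrt{k_\theta(2\Xi_N+\kappa)}+8V_\theta$. The left side is also at most $K$. Consequently,

$$
|\mathbb E\langle\xi,X^\theta\rangle|\le\tfrac14k_\theta+8e_\theta+8\Xi_{N(\theta)}+4\kappa+\min\{K,16W(\zeta^2\theta\lambda/8)\}.
$$

Integrate over $\theta$. The first two terms contribute at most $T/2$. Each value $N$ is used on a set of length at most $\lambda/(ND)$, so Lemma B.3 gives $\int\Xi_{N(\theta)}\,d\theta\le4\lambda$. The last term contributes $O(B)$ by (6).

Since $\int X_i^\theta\,d\theta=\beta(u_i)$, we conclude that $|T_{\rm gh}-T_{\rm tr}|\le T/2+CB$. This proves (9).

**Step 4: combination.** For all real $u$,

$$
\phi(u)\ge\tfrac12\big(1_{u<1/8}+1_{u<1/2}\big)-\beta(u),\qquad
1_{u\le0}\le\tfrac12\big(1_{u\le0}+1_{u\le1/4}\big)-4\beta(u).
$$

The expectation in the proposition is therefore at most

$$
\tfrac12\Delta(0,\tfrac18)+\tfrac12\Delta(\tfrac14,\tfrac12)+T_{\rm tr}-4T_{\rm gh},
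$$

which is $O(B)$ by (7) and (9). ∎

## Appendix C. Proof of Theorem 3.4

**A fixed loss level.** Fix $\ell\in[0,1]$, and put $t=C_1[\Gamma_\Psi(\ell)+\sqrt{\ell\kappa/m}+\kappa/m]$ for a large universal constant $C_1$. Let $\mathcal A$ be the event that some $h$ satisfies $\widehat R^{\boldsymbol\rho}_S(h)\le\ell$ and $R(h)-\widehat R^{\boldsymbol\rho}_S(h)>t+1/m$. We show that $\mathbb P(\mathcal A)\le6\delta$.

Let $S'$ be an independent sample of size $m$. Let $\mathcal A'$ be the event that some $h$ satisfies

$$
\widehat R^{\boldsymbol\rho}_S(h)\le\ell,\qquad\#\{(x,y)\in S':\rho_h(x,y)\le0\}-m\widehat R^{\boldsymbol\rho}_S(h)>mt,
$$

where points are counted with multiplicity. For fixed $h$, the count is binomial with mean at least $mR(h)$. A binomial variable is at least its mean minus one with probability at least $1/2$. Hence $\mathbb P(\mathcal A)\le2\mathbb P(\mathcal A')$.

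By Lemma A.2, with probability at least $1-2\delta$ the double sample satisfies $W\le8m\Psi+64\kappa$. Fix such a double sample, and reassign its points to $S$ and $S'$ according to a uniform $\xi\in\Sigma$. This reassignment preserves both $W$ and the unconditional law of $(S,S')$.

Suppose that $\mathcal A'$ held for more than a fraction $\delta$ of $\Sigma$. Take $\xi$ uniform on that subset, so that its divergence is at most $\kappa$, and let $h(\xi)$ be a witness. Apply Proposition B.1 with $L=m\ell$, optimize over $\lambda$, and use Lemma A.1(a). This gives

$$
mt\lesssim m\Gamma_{W/m}(\ell)+\sqrt{m\ell\kappa}+\kappa\lesssim m\Gamma_\Psi(\ell)+\sqrt{m\ell\kappa}+\kappa,
$$

which is false for large $C_1$. Thus $\mathbb P(\mathcal A')\le3\delta$ and $\mathbb P(\mathcal A)\le6\delta$.

**All loss levels.** Apply this result at each $\ell_j=2^{-j}\in[1/m,1]$, with confidence parameter $\delta\ell_j/24$. The total failure probability is at most $\delta/2$. At level $\ell_j$, the parameter $\kappa$ increases by $O(\log(e/\ell_j))$, and Lemma A.1(b) absorbs this increase into $\Gamma_\Psi(\ell_j)$.

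Given $h$, use the least $\ell_j\ge\widehat R^{\boldsymbol\rho}_S(h)$. Then $\ell_j\le2\widehat R^{\boldsymbol\rho}_S(h)+2/m$, and Lemma A.1(a) gives the bound for $f=\Psi$. Lemma A.2 with confidence parameter $\delta/2$, followed by Lemma A.1(a), gives it for $f=\widehat\Psi_S$.

**All margins.** Take a union bound over the vectors $(\bar\rho_k2^{-j_k})_k$ with integers $j_k\ge0$, using confidence parameters $\delta/\prod_k(j_k+1)(j_k+2)$. Round each $\rho_k$ down to this grid. Then $j_k+2\le\log_2(8\bar\rho_k/\rho_k)$, the margin loss does not increase, and $d(x,y)$ grows by a factor of at most four. Lemma A.1(a) completes the proof. ∎

## Appendix D. Optimality: Proofs

The lower bound lets a hypothesis err on regions that the sample underrepresents, as in Grønlund et al. (2020). It uses labels to encode subsets, a device also found in Daniely and Shalev-Shwartz (2014). The additional task is to divide the norm budget among the margin scales.

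### D.1. Sampling Deficits

**Lemma D.1.** *Consider $U\ge1$ disjoint sets, each of probability $\mu/m\le1/2$, with sample counts $N_1,\dots,N_U$. Put $t=\log(eU)$.*

*(a) If $\mu\le t/2$, then $\mathbb P(\min_lN_l=0)\gtrsim1$.*

*(b) For every $\mu$, $\ \mathbb E(\mu-\min_lN_l)_+\gtrsim\min\{\mu,\sqrt{\mu t}\}$.*

*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\mathbb P(\min_lN_l>z)\le\mathbb P(N_1>z)^U$. Part (a) follows from $\mathbb P(N_1=0)\ge e^{-2\mu}\ge1/(eU)$. The bound $\mathbb P(N_1=0)\ge e^{-2\mu}$ also proves (b) when $\mu<12$.

For $\mu\ge12$, we use the reverse Chernoff bound of Klein and Young (2015). For success probability at most $1/2$, $\epsilon\in(0,1/2]$ and $\epsilon^2\mu\ge3$, it states that $\mathbb P(N_1\le(1-\epsilon)\mu)\ge e^{-9\epsilon^2\mu}$.

Choose $\epsilon^2\mu=\min\{\mu/4,\max\{3,t/9\}\}$. The probability is then at least $e^{-28}/U$. Hence, with constant probability, some count falls below $\mu$ by at least $\epsilon\mu\ge\min\{\mu/2,\sqrt{\mu t}/3\}$. ∎

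### D.2. Proof of Theorem 5.1

**Upper bound.** Every problem in the supremum has $\Psi\le\Psi_0$. By Lemma A.1(b), $\sqrt{\ell/m}+1/m\lesssim\Gamma_{\Psi_0}(\ell)$. Theorem 3.4 thus bounds the inner supremum by $C\,\Gamma_{\Psi_0}(\ell)\log(e/\delta)$ with probability at least $1-\delta$. Integrate over $\delta$.

**Grouping the classes.** Group $j$ consists of the classes with $2^j\le d_k<2^{j+1}$. Let $P_j$ be its probability, and retain only groups with $P_j>0$. All have $j\ge4$. Put $f(\tau)=\sum_jP_j\psi(\tau/2^j)$. Since $\Psi_0(\tau)\le f(\tau/2)$, Lemma A.1(a) reduces the claim to $\mathrm{Gap}(\ell)\gtrsim\Gamma_f(\ell)$.

The construction has as parameters a number $\tau_0\ge0$ and shares $\pi_j>0$ with $\sum_j\pi_j=1$. Define

$$
\alpha_j=\psi(\tau_0/2^j),\qquad a_j=mP_j\alpha_j,\qquad n_j=\lceil\pi_j2^j/16\rceil,
$$

$$
T_j=2^j\log(c/\alpha_j)=\max\{2^j\log c,\ \tau_0\}.
$$

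Note that $\sum_jn_j2^{-j}\le1/16+\sum_{j\ge4}2^{-j}=3/16$.

Set $(U_j,b_j)=(\lfloor1/\alpha_j\rfloor,1)$ if $1/\alpha_j\ge c$, and $(U_j,b_j)=(1,\lceil\log_2c\rceil)$ otherwise. With $t_j=\log(eU_j)$, both cases satisfy

$$
U_j\alpha_j\le1,\qquad2^{b_j-1}\le c-1,\qquad n_jb_jt_j\ge\tfrac12n_j\log(c/\alpha_j)\ge\pi_jT_j/32.\tag{10}
$$

**The distribution.** Let $x$ be uniform on $[0,1]$, with its label determined by a partition into intervals of lengths $p_k$. Divide the region of group $j$ into $n_j$ *cells* of equal measure. In each cell, place $U_j$ disjoint *blocks*, each consisting of $b_j$ disjoint *atoms* of measure $\mu_j/m$. The value $\mu_j\le a_j/(2n_jb_j)$ is chosen below. By (10), the atoms occupy at most half of each cell.

**The features.** Take orthonormal vectors $e_0$ and $e_F$, with one $e_F$ for each nonempty set $F$ of atoms lying in a single block. For $x$ of class $k$ in group $j$, put $\Phi(x,k)=(2\rho_k/\Lambda)e_0$.

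If $x$ lies in an atom, that atom belongs to $2^{b_j-1}\le c-1$ sets $F$. Assign them distinct labels $y_F\ne k$, and put $\Phi(x,y_F)=(2^{j/2}\rho_k/\Lambda)e_F$. All other features are zero. Every feature on class $k$ has norm at most $r_k$.

Choose at most one set $F$ in each cell, and let

$$
w=\frac\Lambda2e_0+\sum_{F\text{ chosen}}2\Lambda\,2^{-j(F)/2}e_F,
$$

where $j(F)$ is the group of $F$. Then $\|w\|^2\le\Lambda^2(1/4+4\cdot3/16)=\Lambda^2$.

On class $k$, the margin equals $-\rho_k$ on the chosen atoms and $\rho_k$ elsewhere. Thus $m(R-\widehat R_S^{\boldsymbol\rho})$ is the total *deficit* of the chosen atoms, where the deficit of an atom is $\mu_j$ minus its sample count.

**Zero empirical loss.** Let $\lambda_0$ solve $\lambda_0=mf(\lambda_0)$. Take $\tau_0=\lambda_0$, $\pi_j=a_j/\lambda_0$ and $\mu_j=\min\{a_j/(2n_jb_j),t_j/2\}$. In each cell, choose a largest set $F$ containing no sample point, if one exists. The empirical loss is zero.

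Apply Lemma D.1(a) to the $U_j$ atoms of a cell when $b_j=1$, and to each atom separately when $U_j=1$. By (10), the expected deficit in group $j$ is

$$
\gtrsim n_jb_j\mu_j\gtrsim\min\{a_j,\pi_jT_j\}=a_j,
$$

where the equality uses $T_j\ge\lambda_0$. Summing over $j$ gives

$$
m\,\mathrm{Gap}(\ell)\ge m\,\mathrm{Gap}(0)\gtrsim\lambda_0.\tag{11}
$$

Since $\Gamma_f(0)\le2\lambda_0/m$, this settles the case $\ell=0$.

**Positive empirical loss.** For $\ell>0$, choose instead $\tau_0$ with $f(\tau_0)=\ell$, so that $\sum_ja_j=m\ell$. By continuity and monotonicity, there is $\lambda_1>0$ with

$$
\lambda_1=\sum_ja_j\eta_j,\qquad\text{where }\eta_j=\min\{1,T_j/\lambda_1\}.
$$

Take $\pi_j=a_j\eta_j/\lambda_1$ and $\mu_j=a_j/(2n_jb_j)$. In each cell, choose the set $F$ of largest total deficit, provided that deficit is positive. The chosen atoms contain at most $\sum_jn_jb_j\mu_j\le m\ell$ sample points, so the empirical loss is at most $\ell$.

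Apply Lemma D.1(b) in the same two ways as before. By (10), the expected deficit in group $j$ is

$$
\gtrsim n_jb_j\min\{\mu_j,\sqrt{\mu_jt_j}\}\gtrsim\min\{a_j,\sqrt{a_j\pi_jT_j}\}\ge a_j\eta_j.
$$

Therefore

$$
m\,\mathrm{Gap}(\ell)\gtrsim\lambda_1.\tag{12}
$$

**Comparison with $\Gamma_f$.** Considering $\tau\le\tau_0$ and $\tau\ge\tau_0$ separately shows that

$$
\min\{\ell,f(\tau)\}=\sum_jP_j\min\{\alpha_j,\psi(\tau/2^j)\}.
$$

The $j$th minimum is at most $\alpha_j$, and its integral over $[0,\infty)$ is $\alpha_j(T_j+2^j)\le3\alpha_jT_j$. For $\lambda=\max\{\lambda_0,\lambda_1\}$, it follows that

$$
m\Gamma_f(\ell)\le\lambda+mf(\lambda)+3\sum_ja_j\min\{1,T_j/\lambda\}\le\lambda+\lambda_0+3\lambda_1\le5\lambda.
$$

Together with (11) and (12), this proves the lower bound. ∎

### D.3. Proof of Corollary 5.2

By Theorem 5.1 and the argument for $\Gamma_f(0)$ in Appendix A.2, $\mathrm{Gap}(0)\asymp\varepsilon$, where $\varepsilon$ solves

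$$
\varepsilon=\sum_{k=1}^2p_k\,\psi\big(\varepsilon\nu\rho_k^2/\rho^2\big).
$$

Every split satisfies $\varepsilon\ge e^{-\varepsilon\nu}$, which implies $\varepsilon\ge(\log\nu)/(2\nu)$. The equal split satisfies $\varepsilon\le2e^{-\varepsilon\nu/4}$, which implies $\varepsilon\le4(\log\nu)/\nu$. This proves the first claim.

For the cube-root split, $\rho_2/\rho\le p_2^{1/3}$. With $p_2=\nu^{-3/5}$, this gives $\nu\rho_2^2/\rho^2\le1/p_2$. Hence $\varepsilon\ge p_2e^{-\varepsilon/p_2}$, and so $\varepsilon\ge p_2/2$. ∎
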